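\documentclass[fleqn,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\risk}{\mathcal{R}_{L,\P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\lambda}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{\textbf{Localized SVMs without a Unique Bayes Function:\\
Lp-Convergence and an Arcsine Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector machines (SVMs) and their localized versions are known to converge in $L_p$ if the Bayes function is unique. For losses such as the $\eps$-insensitive or the pinball loss, the Bayes functions can fill a whole tube, and we ask which of them is learned in that case. For a Gaussian SVM on an interval, the answer can be none of them. We prove that a single jump of the tube makes the SVM oscillate from wall to wall on the entire interval, and that its values obey an arcsine law. In contrast, localized SVMs on shrinking regions converge to the Bayes function of smallest absolute value. For Gaussian SVMs on subdivisions of an interval, shrinking regions are both necessary and sufficient to guarantee $L_p$-convergence.

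\vspace*{1ex}\noindent\textbf{Keywords:} localized learning, support vector machines, non-unique Bayes function, Gibbs phenomenon, arcsine law
\end{abstract}

\section{Introduction}\label{sec:intro}

Support vector machines (SVMs) minimize a regularized risk over a reproducing kernel Hilbert space, cf.\ Steinwart and Christmann (2008). Localized SVMs do so separately on several regions of the input space and then combine the results. K\"ohler (2024) proved that they are risk consistent under mild conditions, whether or not the regions change with the sample size, and that they converge in $L_p$ provided that the Bayes function is unique.

Uniqueness fails in some standard situations. If the $\eps$-insensitive loss is used and the noise is bounded by less than $\eps$, then every function in a tube around the regression function is a Bayes function. The same happens in quantile regression if the conditional distributions have a gap at the quantile. Risk consistency forces the predictor to approach the tube but says nothing about its behavior inside. This raises the question whether the predictor still converges, and if so, to which Bayes function.

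We show that the answer depends on the regions. Consider a fixed Gaussian kernel on a region that is an interval, and suppose that the tube has one jump in its interior. Then the SVM oscillates with the full width of the tube throughout the region, however far from the jump. The limit distribution of its values is the arcsine law, whatever the loss, the noise, the bandwidth and the input density, and we also determine the number of oscillations. In particular, the uniqueness assumption cannot be dropped from the known theorems, not even if one is content with convergence to an arbitrary Bayes function along a subsequence. If the regions shrink, at whatever speed, then the localized SVM does converge, and we identify its limit. Localization can therefore turn a divergent learning method into a convergent one.

Section~\ref{sec:pre} introduces SVMs and the tube of Bayes functions. Section~\ref{sec:loc} reviews earlier work and defines localized SVMs. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}, and the appendices contain the proofs.

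\section{Prerequisites}\label{sec:pre}

We observe $n$ i.i.d.\ copies of a pair $(X,Y)$ with distribution $\P$ on $\X\times\R$. We write $\D_n$ for their empirical distribution and $\mu:=\P^X$ for the distribution of $X$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line. The following assumption is in force throughout.

\begin{ass}\label{ass:gen}
Let $\X$ be a complete separable metric space. Let the loss $L$ be convex, distance-based and of growth type $p\in[1,\infty)$. That is, $L(y,t)=\psi(y-t)$ for a convex $\psi\colon\R\to[0,\infty)$ with $\psi(0)=0$ and $c|r|^p-1\le\psi(r)\le C(|r|^p+1)$. Let $|\P|_p^p:=\mathbb{E}|Y|^p<\infty$, and fix a version of $\P(\cdot\,|\,x)$ for which $M(x):=\int|y|^p\dd\P(y\,|\,x)$ is finite everywhere.
\end{ass}

The \textit{risk} of a measurable function $f$ is $\risk(f):=\mathbb{E}L(Y,f(X))$. Its infimum is denoted by $\risk^*$, and its minimizers are the \textit{Bayes functions}. For $\lb>0$ and a bounded measurable kernel $k$ with separable reproducing kernel Hilbert space (RKHS) $H$, the \textit{theoretical SVM} is
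\begin{align*}
f_{L,\P,\lb,k}:=\arg\min_{f\in H}\ \risk(f)+\lb\|f\|_H^2\,,
\end{align*}
and the \textit{empirical SVM} is $f_{L,\D_n,\lb,k}$. Both exist and are unique (Steinwart and Christmann, 2008, Section~5.1).

To describe the set of Bayes functions, we use the \textit{excess inner risk}
\begin{align*}
e_x(t):=\int L(y,t)\dd\P(y\,|\,x)-\min_{t'\in\R}\int L(y,t')\dd\P(y\,|\,x)\,.
\end{align*}
It is convex in $t$, and the growth condition gives
\begin{align}\label{eq:growth}
c|t|^p-C(1+M(x))\le e_x(t)\le C(1+M(x)+|t|^p)\,.
\end{align}
Hence its zero set is a compact interval $[a(x),b(x)]$ with $a,b\in L_p(\mu)$. We have $\risk(f)-\risk^*=\int e_x(f(x))\dd\mu(x)$, and this expression is continuous on $L_p(\mu)$. The Bayes functions are exactly the functions with $a\le f\le b$ almost surely.

\begin{defn}
We call $x\mapsto[a(x),b(x)]$ the \emph{Bayes tube}, $\bar f:=(a+b)/2$ its \emph{midline} and $\Delta:=(b-a)/2$ its \emph{half-width}. By $f^\circ(x)$ we denote the point of $[a(x),b(x)]$ that is closest to $0$.
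\begin{enumerate}[label=(\roman*)]
\item The tube is \emph{regular} if $a$ and $b$ are continuous at $\mu$-almost every point of $\{a<b\}$.
\item If $\X$ is an interval, an interior point $x_0$ is a \emph{jump} if the limits $e_-(t):=\lim_{x\uparrow x_0}e_x(t)$ and $e_+(t):=\lim_{x\downarrow x_0}e_x(t)$ exist for all $t\in\R$ and the functions $e_-,e_+$ have no common zero.
\end{enumerate}
\end{defn}

Regularity imposes nothing where the Bayes function is unique, so it is weaker than the usual uniqueness assumption.

\begin{exa}\label{ex:tube}
Let $\X$ be a compact interval and $Y=f_0(X)+\xi$, where $f_0$ is piecewise continuous and $\xi$ is independent of $X$. Then $\Delta$ is constant, the tube is regular, and $x_0$ is a jump if and only if $|f_0(x_0+)-f_0(x_0-)|>2\Delta$. For the $\eps$-insensitive loss $\psi(r)=(|r|-\eps)_+$ and noise with support $[-\sigma,\sigma]$, $0\le\sigma<\eps$, we have $\bar f=f_0$ and $\Delta=\eps-\sigma$. For the pinball loss at level $1/2$ and $\xi$ uniform on $\{-1,1\}$, we have $\bar f=f_0$ and $\Delta=1$.
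\end{exa}

\section{Localized Approach}\label{sec:loc}

Section~\ref{sec:overview} summarizes what is known about our question and which classical ideas we use. Section~\ref{sec:locpre} gives the formal definitions.

\subsection{Overview of related results}\label{sec:overview}

Risk consistency of localized SVMs was established by Hable (2013) for nearest neighbor regions, by Dumpert and Christmann (2018) for fixed regions, and by K\"ohler (2024) for regions that may change with $n$. Learning rates can be found in Meister and Steinwart (2016), among others. The general theorems on $L_p$-consistency are due to K\"ohler (2023) for global and to K\"ohler (2024) for localized SVMs, and both assume a unique Bayes function. Section~3.1 of the latter paper also motivates localization by the oscillations of global SVMs near a discontinuity, which it likens to the Gibbs phenomenon. Our question comes from combining this observation with the uniqueness assumption.

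Without uniqueness, we are aware of two kinds of results. First, a small excess risk implies a small distance to the tube, cf.\ Steinwart and Christmann (2008, Chapter~3) and, for quantitative bounds, Steinwart and Christmann (2011). Secondly, if $H$ contains a Bayes function, then the theoretical SVM converges as $\lb\to0$ to the one of smallest $H$-norm (Steinwart and Christmann, 2008, Section~5.4). For a continuous kernel, a jump rules out this second situation. To our knowledge, the behavior of the SVM inside the tube has not been determined in this case.

The closest relatives of our results belong to polynomial approximation. Kadec (1960) proved that the alternation points of best uniform approximations follow the arcsine distribution along a subsequence, and Lorentz (1984) showed that this can fail along the full sequence. Sign changes in $L_p$-approximation were studied by Kro\'o and Swetits (1992) and Blatt et al.\ (2006). That one singularity affects best approximations everywhere is known as the principle of contamination (Saff, 1988). We borrow from this area the use of logarithmic potentials and of test polynomials with prescribed sign changes, and part (iii) of Theorem~\ref{thm:arcsine} is a statement of Kadec's type. Our main assertion, however, concerns the distribution of the \emph{values} of the predictor, and it holds along every sequence $\lb_n\to0$. For the latter point we use a theorem of Eremenko and Novikov (2004) on functions with a spectral gap. The reduction of a Gaussian RKHS to polynomials by truncating power series is standard, see for example K\"uhn (2011).

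\subsection{Prerequisites regarding localized SVMs}\label{sec:locpre}

We use the framework of K\"ohler (2024) with non-random regions. For $n\in\N$ and $i=1,\dots,m_n$, we are given regions $\X_{n,i}$, weights $w_{n,i}$, kernels $k_{n,i}$ and regularization parameters $\lb_{n,i}>0$ with the following properties.
\begin{description}
\item[(R)] The regions $\X_{n,1},\dots,\X_{n,m_n}$ are closed and cover $\X$. No point lies in more than $s_{\max}$ of them, where $s_{\max}$ does not depend on $n$.
\item[(W)] The functions $w_{n,i}\colon\X\to[0,1]$ are measurable, vanish outside $\X_{n,i}$ and satisfy $\sum_iw_{n,i}=1$.
\item[(K)] The $k_{n,i}$ are uniformly bounded measurable kernels on $\X_{n,i}$ with separable RKHSs $H_{n,i}$.
\end{description}
For a measurable $I\subseteq\X$, let $\P_I$ and $\D_{n,I}$ be the measures $\P$ and $\D_n$ conditioned on $I\times\R$. An SVM based on such a measure is extended by $0$ outside $I$, and it is defined as $0$ if the condition has probability $0$. The \textit{theoretical} and the \textit{empirical localized SVM} are
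\begin{align*}
f_{\P,n}:=\sum_{i=1}^{m_n}w_{n,i}\,f_{L,\P_{\X_{n,i}},\lb_{n,i},k_{n,i}}\,,\qquad
f_{\D,n}:=\sum_{i=1}^{m_n}w_{n,i}\,f_{L,\D_{n,\X_{n,i}},\lb_{n,i},k_{n,i}}\,.
\end{align*}
Global SVMs correspond to $m_n=1$.

Let $d_{n,i}$ be the number of observations in $\X_{n,i}$ and $\tilde m_n$ the number of regions of positive probability. Put $p_1^*:=\max\{p+1,p(p+1)/2\}$. Put $p_2^*:=\max\{2(p-1)/p,p-1\}$ if $p>1$, and let $p_2^*>0$ be arbitrary if $p=1$. The next result allows us to pass from theoretical to empirical SVMs.

\begin{lem}[K\"ohler, 2024, Lemma~A.1]\label{lem:transfer}
Assume \textbf{(R)}, \textbf{(W)}, \textbf{(K)}, and let the $\lb_{n,i}$ be bounded. Suppose that, with $i$ ranging over the regions of positive probability,
\begin{align}\label{eq:transfer}
\sup_{n,i}|\P_{\X_{n,i}}|_p<\infty\qquad\text{and}\qquad
\min_i\ \lb_{n,i}^{p_1^*}\,d_{n,i}\,\tilde m_n^{-p_2^*}\to\infty\quad\text{almost surely.}
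\end{align}
Then $\|f_{\D,n}-f_{\P,n}\|_{L_\infty(\mu)}\to0$ in probability.
\end{lem}

Finally, we describe the kernels for which the arcsine law will be proven.

\begin{defn}
Let $\tau\in(0,\infty)$. A kernel on a compact interval is of \emph{factorial type $\tau$} if
\begin{align*}
k(x,x')=v(x)v(x')\sum_{j=0}^\infty\alpha_j(xx')^j
\end{align*}
with a continuous function $v>0$ and numbers $\alpha_j>0$ satisfying $\log(1/\alpha_j)\sim\tau j\log j$. For small $\lb>0$, its \emph{effective degree} is
\begin{align*}
N(\lb):=\frac{\log(1/\lb)}{\tau\log\log(1/\lb)}\,.
\end{align*}
\end{defn}

\begin{exa}
For every bandwidth $\gamma>0$, the Gaussian kernel $\exp(-(x-x')^2/\gamma^2)$ is of factorial type $1$, with $v(x)=\exp(-x^2/\gamma^2)$ and $\alpha_j=(2/\gamma^2)^j/j!$. The same is true of the exponential kernel $\exp(xx')$, with $v=1$ and $\alpha_j=1/j!$.
\end{exa}

\section{Oscillation and Convergence of Localized SVMs}\label{sec:main}

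We first treat a region that does not shrink, then shrinking regions, and finally combine the two results. The first part uses the following assumption.

\begin{ass}\label{ass:int}\leavevmode
\begin{itemize}
\item Let $\X\subseteq\R$ be a compact interval. Let $\mu$ have a Lebesgue density $\rho$ with $c\dist(x,\partial\X)^r\le\rho(x)\le C$ for some $r\in\N$.
\item Let $\sup_xM(x)<\infty$, and let the Bayes tube be regular.
\item Let $k$ be a kernel of factorial type on $\X$.
\end{itemize}
\end{ass}

For $I=[z-l,z+l]$, let $\omega_I$ be the \textit{arcsine law} on $I$, that is, the distribution of $z+l\cos\Theta$ with $\Theta$ uniform on $(0,\pi)$. The \textit{number of traversals} of $[t_1,t_2]$ by $f$ on an interval $J$ is the largest $m$ such that $f$ lies alternately in $(-\infty,t_1]$ and $[t_2,\infty)$, in either order, at some $m+1$ increasing points of $J$ (and $0$ if there is no such $m$).

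\begin{thm}\label{thm:arcsine}
Let Assumption~\ref{ass:int} be satisfied. Let $I_n\subseteq\X$ be compact intervals whose endpoints converge to those of a compact interval $I$ that has a jump in its interior. Let $\lb_n\to0$ and $f_n:=f_{L,\P_{I_n},\lb_n,k}$. Then the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For every bounded continuous $\varphi\colon I\times\R\to\R$,
\begin{align*}
\int_I\varphi(x,f_n(x))\dd\mu(x)\to\int_I\mathbb{E}\,\varphi\big(x,\bar f(x)+\Delta(x)\cos\Theta\big)\dd\mu(x)\,.
\end{align*}
\item For every $f\in L_p(\mu)$,
\begin{align*}
\int_I|f_n-f|^p\dd\mu\to\int_I\mathbb{E}\,|\bar f+\Delta\cos\Theta-f|^p\dd\mu\ \ge\ \mathbb{E}|\cos\Theta|^p\int_I\Delta^p\dd\mu\,.
\end{align*}
\item If $J$ is a compact interval in the interior of $I$ and $\sup_Ja<t_1<t_2<\inf_Jb$, then the number of traversals of $[t_1,t_2]$ by $f_n$ on $J$ is $(\omega_I(J)+o(1))\,N(\lb_n)$.
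\end{enumerate}
If also $\lb_n^{p_1^*}n\to\infty$, then (i)--(iii) hold in probability for the empirical SVMs $f_{L,\D_{n,I_n},\lb_n,k}$.
\end{thm}

The choice $I_n=\X$ gives the global SVM. In the presence of a jump, it therefore has an $L_p$-convergent subsequence only if the Bayes function is almost surely unique. The jump and the set $\{a<b\}$ can be far apart: the Bayes function may well be unique in a neighborhood of the jump.

\begin{exa}\label{ex:eps}
Take the $\eps$-insensitive loss in Example~\ref{ex:tube}, uniformly distributed inputs, a fixed Gaussian kernel, and $\lb_n\to0$ with $\lb_n^2n\to\infty$. If $f_0$ is continuous, then $H$ contains a Bayes function because it is dense in $C(\X)$, and the SVM converges uniformly. Now add to $f_0$ a single step of height greater than $2(\eps-\sigma)$. Then the SVM converges on no subinterval, and
\begin{align*}
\|f_{L,\D_n,\lb_n,k}-f_0\|_{L_1(\mu)}\to\frac2\pi\,(\eps-\sigma)\qquad\text{in probability.}
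\end{align*}
A fixed split of $\X$ close to the step, but not at it, restores convergence on only one of the two regions. The SVM on the other one keeps oscillating on that whole region.
\end{exa}

The phenomenon is not confined to jumps or to one-dimensional inputs. Along a suitable sequence of regularization parameters, it occurs whenever the excess risk does not decay geometrically in the effective degree. It also occurs for rotation invariant problems in every dimension.

\begin{thm}\label{thm:ext}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let Assumption~\ref{ass:int} be satisfied. Suppose that there is no $\beta>0$ such that $\risk(f_{L,\P,\lb,k})-\risk^*=O(e^{-\beta N(\lb)})$ as $\lb\to0$. Then there is a sequence $\lb_n\to0$ for which $f_{L,\P,\lb_n,k}$ satisfies (i)--(iii) of Theorem~\ref{thm:arcsine} with $I=\X$.
\item Let $\mu$ be uniform on the closed unit ball $\X$ of $\R^d$, $d\ge2$, and let $k$ be a Gaussian kernel. Let $\P(\cdot\,|\,x)$ depend only on $\|x\|_2$ and let $\sup_xM(x)<\infty$. Suppose that the distribution of $(\|X\|_2^2,Y)$ has a regular tube and a jump. Then, for every sequence $\lb_n\to0$, $f_{L,\P,\lb_n,k}$ satisfies (i) and (ii) with $I=\X$. If $\lb_n^{p_1^*}n\to\infty$, so does $f_{L,\D_n,\lb_n,k}$ in probability.
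\end{enumerate}
\end{thm}

We now turn to shrinking regions, for which Assumption~\ref{ass:int} is not needed. The size of the regions at $x$ is measured by
\begin{align*}
\delta_n(x):=\max_{i\,:\,x\in\X_{n,i}}\Big(\diam\X_{n,i}+\sup_{x',x''\in\X_{n,i}}|k_{n,i}(x',x'')-1|\Big)\,.
\end{align*}
For a fixed Gaussian kernel, $\delta_n(x)\to0$ just means that the diameters tend to $0$. Varying bandwidths are allowed if the diameters are also of smaller order than the bandwidths.

\begin{thm}\label{thm:shrink}
Let \textbf{(R)}, \textbf{(W)}, \textbf{(K)} be satisfied and let the Bayes tube be regular. If $\delta_n\to0$ $\mu$-almost surely and $\max_i\lb_{n,i}\to0$, then $f_{\P,n}\to f^\circ$ in $L_p(\mu)$. If \eqref{eq:transfer} holds as well, then
\begin{align*}
\lim_{n\to\infty}\|f_{\D,n}-f^\circ\|_{L_p(\mu)}=0\qquad\text{in probability.}
\end{align*}
\end{thm}

\begin{rem}
The limit does not depend on the kernels, the weights or the shapes of the regions. In Example~\ref{ex:eps}, it is the soft-thresholded regression function
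\begin{align*}
f^\circ=\operatorname{sign}(f_0)\cdot\big(|f_0|-(\eps-\sigma)\big)_+\,.
\end{align*}
Thus the localized SVM converges but is shrunk towards $0$, whereas the global SVM diverges but oscillates symmetrically around $f_0$.
\end{rem}

Together, Theorems~\ref{thm:arcsine} and~\ref{thm:shrink} determine for which subdivisions of an interval uniqueness of the Bayes function can be dispensed with.

\begin{thm}\label{thm:iff}
Let $\X$ and $\mu$ be as in Assumption~\ref{ass:int}. For each $n$, let $\X$ be covered by non-degenerate compact intervals $\X_{n,i}$ with disjoint interiors, with weights satisfying \textbf{(W)}, and let all $k_{n,i}$ be restrictions of one Gaussian kernel. Assume $\max_i\lb_{n,i}\to0$ and the second condition in \eqref{eq:transfer}. Suppose that $t\mapsto\int L(y,t)\dd\mathrm{Q}(y)$ has more than one minimizer for some distribution $\mathrm{Q}$ with finite $p$-th moment. Then the following statements are equivalent.
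\begin{enumerate}[label=(\alph*)]
\item For every $\P$ with marginal $\mu$, bounded $M$ and a regular tube, there is an $f\in L_p(\mu)$ such that $\|f_{\D,n}-f\|_{L_p(\mu)}\to0$ in probability.
\item $\max_i\diam\X_{n,i}\to0$.
\end{enumerate}
\end{thm}

If no such $\mathrm{Q}$ exists, as for the least squares loss, then Bayes functions are always unique and (a) holds regardless of (b) by K\"ohler (2024, Theorem~4.3).

\section{Discussion}\label{sec:disc}

As long as the Bayes function is unique, fixed and shrinking regions lead to the same limit. We have seen that they behave very differently otherwise. On a region containing a jump, the oscillations familiar from the Gibbs phenomenon do not die out away from the jump. They fill the Bayes tube wherever it has positive width, which the risk cannot detect. Shrinking regions remove these oscillations and select the Bayes function closest to $0$. This is an advantage of localization that concerns convergence itself rather than its rate or its computational cost.

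The results are asymptotic, and $N(\lb)$ grows slowly, so few oscillations are to be expected for moderate $\lb$. The arcsine law has been proven for a fixed kernel and for one-dimensional or rotation invariant problems. We do not know the limit distribution for general surfaces of discontinuity in $\R^d$, nor how quickly the bandwidth of a global SVM has to decrease for convergence to be restored.

\appendix

\section{Auxiliary Results}\label{sec:aux}

The first lemma is a set-valued form of K\"ohler (2023, Theorem~3.2).

\begin{lem}\label{lem:dist}
If $\risk(f_n)\to\risk^*$, then $(|f_n|^p)_n$ is uniformly integrable and $\dist(f_n,[a,b])\to0$ in $L_p(\mu)$.
\end{lem}

\begin{proof}
The functions $x\mapsto e_x(f_n(x))$ tend to $0$ in $L_1(\mu)$, so \eqref{eq:growth} gives uniform integrability. Every subsequence has a further subsequence along which $e_x(f_n(x))\to0$ almost surely. As $e_x$ is convex with zero set $[a(x),b(x)]$, the distance then tends to $0$ almost surely. Vitali's theorem completes the proof.
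\end{proof}

The remaining lemmas prepare the proof of Theorem~\ref{thm:arcsine}. Lemma~\ref{lem:poly} shows that, after division by $v$, the SVM is essentially a polynomial of degree $N(\lb_n)$, and that its residual is essentially orthogonal to all polynomials of lower degree. Lemma~\ref{lem:speed} bounds the speed at which such a polynomial can cross the tube. Lemma~\ref{lem:alt} shows that it either attains this speed, which yields the arcsine law, or has a residual that is almost orthogonal to polynomials of substantially higher degree. Lemma~\ref{lem:jump} excludes the second possibility if there is a jump.

For the rest of this section, let Assumption~\ref{ass:int} be satisfied, let $I_n$ converge to a non-degenerate interval $I$, let $\lb_n\to0$ and $f_n:=f_{L,\P_{I_n},\lb_n,k}$. A jump is assumed only in Lemma~\ref{lem:jump}. All estimates are meant for sufficiently large $n$.

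By an affine change of variables, we may assume that $I=[-1,1]$ and $I_n=[z_n-l_n,z_n+l_n]$ with $z_n\to0$ and $l_n\to1$. This replaces $xx'$ in the kernel by $(x-x_*)(x'-x_*)$ for some $x_*\in\R$ and multiplies $\alpha_j$ by a geometric factor, which does not affect $\tau$. Let $G$ be the Hilbert space of entire functions $g(x)=\sum_jc_j(x-x_*)^j$ with real coefficients and $\|g\|_G^2:=\sum_jc_j^2/\alpha_j<\infty$. By the identity theorem, $g\mapsto vg$ is an isometry from $G$ onto the RKHS of $k$ on $I_n$. Put
\begin{align*}
\Phi_x(t):=e_x(v(x)t)\,,\quad A:=a/v\,,\quad B:=b/v\,,\quad\lb_n':=\lb_n\mu(I_n)\,,\quad N:=N(\lb_n)\,.
\end{align*}
Then $f_n=vg_n$ on $I_n$, where $g_n$ minimizes $\int_{I_n}\Phi_x(g(x))\dd\mu(x)+\lb_n'\|g\|_G^2$ over $G$. The functions $A$ and $B$ are bounded, $\log(1/\lb_n')\sim\tau N\log N$, and
\begin{align}\label{eq:Phi}
c|t|^p-C\le\Phi_x(t)\le C(1+|t|^p)\,.
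\end{align}
We write $\omega:=\omega_{[-1,1]}$, $\|\cdot\|_n$ for the supremum norm on $I_n$, and $\Pi_D$ for the real polynomials of degree at most $D$. Bernstein's classical bound on the growth of polynomials gives
\begin{align}\label{eq:bernstein}
|q(\zeta)|\le\big(2|\zeta-z_n|/l_n+1\big)^D\|q\|_n\qquad\text{for all }q\in\Pi_D,\ \zeta\in\mathbb{C}\,.
\end{align}
A sequence $\eps_n\ge0$ is called \textit{negligible} if $e^{KN}\eps_n\to0$ for every $K>0$.

\begin{lem}\label{lem:poly}
There are integers $N^-\le N\le N^+$ with $N^\pm/N\to1$, polynomials $u_n\in\Pi_{N^+}$, bounded measurable functions $h_n\colon I_n\to\R$ and a negligible sequence $\eps_n$ such that, with $\Lambda_n(q):=\int_{I_n}h_nq\dd\mu$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $\int_{I_n}\dist(g_n,[A,B])^p\dd\mu\to0$, $\|g_n-u_n\|_n\le\eps_n$ and $\|u_n\|_n\le e^{o(N)}$.
\item $h_n(x)(g_n(x)-t)\ge\Phi_x(g_n(x))-\Phi_x(t)$ for all $x\in I_n$ and $t\in\R$, and $\int_{I_n}|h_n|\dd\mu\le C$.
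\item $\Lambda_n(g_n)=-2\lb_n'\|g_n\|_G^2$, and $|\Lambda_n(q)|\le\eps_n\|q\|_n$ for all $q\in\Pi_{N^-}$.
\end{enumerate}
\end{lem}

\begin{proof}
For every polynomial $q$,
\begin{align*}
\int_{I_n}\Phi_x(g_n(x))\dd\mu(x)+\lb_n'\|g_n\|_G^2\le\int_\X\Phi_x(q(x))\dd\mu(x)+\lb_n'\|q\|_G^2\,.
\end{align*}
Polynomials are dense in $L_p(\mu)$, so the left hand side tends to $0$. In particular, $\lb_n'\|g_n\|_G^2\le1$. Applying Lemma~\ref{lem:dist} to the function that equals $f_n$ on $I_n$ and $a$ elsewhere gives the first claim of (a).

Let $R:=\max_{x\in\X}|x-x_*|$. For fixed $\beta\in(0,1)$, $N^-:=\lfloor(1-\beta)N\rfloor$ and $N^+:=\lceil(1+\beta)N\rceil$, both
\begin{align}\label{eq:cutoff}
\lb_n'\max_{j\le N^-}\alpha_j^{-1}\qquad\text{and}\qquad\frac1{\lb_n'}\sum_{j>N^+}\alpha_jR^{2j}
\end{align}
are at most $\exp(-(\beta\tau+o(1))N\log N)$. If we let $\beta=\beta_n\to0$ sufficiently slowly, both are still at most $\exp(-N\sqrt{\log N})$ and hence negligible. Let $u_n$ be the Taylor polynomial of $g_n$ at $x_*$ of degree $N^+$. By the Cauchy--Schwarz inequality, $\|g_n-u_n\|_n^2$ is bounded by the second quantity in \eqref{eq:cutoff}.

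Since $\rho>0$ almost everywhere, it follows that $|u_n|\le C$ on $I_n$ outside a set of Lebesgue measure $o(1)$. The Remez inequality (Borwein and Erd\'elyi, 1995, Section~5.1) states that a polynomial in $\Pi_D$ which is bounded by $1$ on $[-1,1]$ outside a set of measure $s\le1$ is bounded by $e^{CD\sqrt s}$ on all of $[-1,1]$. This completes the proof of (a).

By the general representer theorem (Steinwart and Christmann, 2008, Theorem~5.8), there is a measurable function $h$ such that $h(x,y)$ is a subgradient of $L(y,\cdot)$ at $f_n(x)$ and $2\lb_nf_n=-\int h(x,y)k(\cdot,x)\dd\P_{I_n}(x,y)$. Then $h_n(x):=v(x)\int h(x,y)\dd\P(y\,|\,x)$ is a subgradient of $\Phi_x$ at $g_n(x)$, which is the first claim of (b). Choosing $t=g_n(x)\pm1$ and using \eqref{eq:Phi} gives $|h_n|\le C(1+|g_n|^p)$. So $h_n$ is bounded, and the second claim follows from (a).

The representation also yields $\Lambda_n(q)=-2\lb_n'\langle g_n,q\rangle_G$ for all $q\in G$. If $q=\sum_jc_j(x-x_*)^j\in\Pi_{N^-}$, then $\sum_jc_j^2\le\max_{|\zeta-x_*|=1}|q(\zeta)|^2\le C^N\|q\|_n^2$ by \eqref{eq:bernstein}. Hence
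\begin{align*}
\Lambda_n(q)^2\le4\lb_n'\|q\|_G^2\le4C^N\lb_n'\max_{j\le N^-}\alpha_j^{-1}\cdot\|q\|_n^2\,,
\end{align*}
and (c) follows from \eqref{eq:cutoff}.
\end{proof}

It will be convenient to substitute $x=\xi_n(\theta):=z_n+l_n\cos\theta$. Let $\theta_n\colon I_n\to[0,\pi]$ be the inverse map, and put
\begin{align*}
\rho_n(\theta):=\rho(\xi_n(\theta))\,l_n|\sin\theta|\,,\qquad S(\theta):=\sin^{2r+2}\theta\,,\qquad U_n(\theta):=S(\theta)\,u_n(\xi_n(\theta))\,.
\end{align*}
Because $\dist(\xi_n(\theta),\partial\X)\ge l_n\sin^2(\theta)/2$, we have $cS\le\rho_n\le C$. The function $U_n$ is a trigonometric polynomial of degree at most $(1+o(1))N$. Fix a real Schwartz function $\phi$ whose Fourier transform equals $1$ on $[-2,2]$. Then every bounded continuous $F$ with spectrum in $(-2,2)$ satisfies
\begin{align}\label{eq:repro}
F=F*\phi\qquad\text{and}\qquad F'=F*\phi'\,.
\end{align}
This applies in particular to $F(y)=U_n(\theta\pm y/N)$.

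We call a non-degenerate compact interval $J\subseteq(-1,1)$ \textit{wide} if $\sup_JA<\inf_JB$. By regularity of the tube, countably many wide intervals cover almost all of $\{A<B\}\cap I$, and $A$ and $B$ are continuous at almost every point of a wide interval. Finally, let
\begin{align*}
W(x,t):=\sqrt{\big((t-A(x))(B(x)-t)\big)_+}\,.
\end{align*}
If $A(x)<B(x)$, the arcsine law on $[A(x),B(x)]$ has the density $1/(\pi W(x,\cdot))$.

\begin{lem}\label{lem:speed}
For every wide interval $J$,
\begin{align*}
\int_J\Big(\sqrt{1-x^2}\,\frac{|u_n'(x)|}{N}-W(x,u_n(x))\Big)_+\dd x\to0\,.
\end{align*}
\end{lem}

\begin{proof}
Write $U_n=U_{n,1}+U_{n,2}$, where $U_{n,1}$ is defined like $U_n$ but with $u_n(x)$ replaced by its projection onto $[A(x),B(x)]$. The functions $U_{n,1}$ are uniformly bounded, and $\int_0^{2\pi}|U_{n,2}|\dd\theta\to0$ by Lemma~\ref{lem:poly}(a) and $S\le C\rho_n$. By Fubini's theorem,
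\begin{align*}
\Gamma_n(x):=\int_\R\frac{|U_{n,2}(\theta_n(x)+y/N)|}{1+y^2}\dd y
\end{align*}
tends to $0$ in $L_1(J)$. For $x\in J$, let $F_{n,x}(y):=U_n(\theta_n(x)+y/N)/S(\theta_n(x))$. Uniformly on $J$,
\begin{align}\label{eq:jet}
F_{n,x}(0)=u_n(x)\,,\qquad F_{n,x}'(0)=-(1+o(1))\sqrt{1-x^2}\,\frac{u_n'(x)}N+O\Big(\frac{|u_n(x)|}N\Big)\,.
\end{align}
Together with \eqref{eq:repro}, this gives $|u_n|+|u_n'|/N\le C(1+\Gamma_n)$ on $J$. The integrands in the lemma are therefore uniformly integrable. Passing to subsequences, it suffices to show that they tend to $0$ at each $x\in J$ at which $A$ and $B$ are continuous and $\Gamma_n(x)\to0$.

Fix such an $x$. The part of $F_{n,x}$ coming from $U_{n,2}$ tends to $0$ as a tempered distribution. The part coming from $U_{n,1}$ is uniformly bounded, and on compact sets its values are within $o(1)$ of $[A(x),B(x)]$. So every subsequence has a further subsequence along which $F_{n,x}$ converges as a tempered distribution to a function $F$ with values in $[A(x),B(x)]$. The spectrum of $F$ lies in $[-1,1]$, so $F$ is an entire function of exponential type at most $1$. By \eqref{eq:repro}, $F_{n,x}(0)\to F(0)$ and $F_{n,x}'(0)\to F'(0)$.

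A real entire function $V$ of exponential type at most $1$ with $|V|\le1$ on $\R$ satisfies $V^2+(V')^2\le1$ on $\R$ (Duffin and Schaeffer, 1937). After an affine transformation of the values, this says that $|F'(0)|\le W(x,F(0))$. The claim now follows from \eqref{eq:jet}.
\end{proof}

We call a subsequence of the indices \textit{degenerate} if there is a $\beta>0$ such that, for all large $n$ in it,
\begin{align}\label{eq:degenerate}
|\Lambda_n(q)|\le e^{-\beta N}\|q\|_n\qquad\text{for all }q\in\Pi_{(1+\beta)N}\,.
\end{align}

\begin{lem}\label{lem:alt}
If no subsequence is degenerate, then $f_n$ satisfies (i)--(iii) of Theorem~\ref{thm:arcsine}.
\end{lem}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which the assertions hold. In this proof, $g_n$ and $u_n$ are set to $0$ on $I\setminus I_n$. By the existence theorem for Young measures (Pedregal, 1997, Chapter~6), we may assume that there is a measurable family of probability measures $\nu_x$ on $\R$ with
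\begin{align}\label{eq:young}
\int_I\varphi(x,g_n(x))\dd\mu(x)\to\int_I\int_\R\varphi(x,t)\dd\nu_x(t)\dd\mu(x)
\end{align}
whenever $\varphi$ is measurable in $x$ and continuous in $t$ and the integrands are uniformly integrable. Perturbations that vanish uniformly do not change $\nu_x$, so \eqref{eq:young} also holds for $u_n$. By Lemma~\ref{lem:poly}(a), $\nu_x$ is concentrated on $[A(x),B(x)]$ for almost all $x$. Fix a wide interval $J=[s_1,s_2]$.

\smallskip\noindent\textit{Step 1: Sign changes give a lower bound for $\nu_x$.}
Let $T_+:=\{x\in J:g_n(x)\ge B(x)\}$ and $T_-:=\{x\in J:g_n(x)\le A(x)\}$. Lemma~\ref{lem:poly}(b) with $t=B(x)$ and $t=A(x)$ shows that, within $J$, the function $h_n$ can be positive only on $T_+$ and negative only on $T_-$. Since $g_n$ is continuous on $J$ and $J$ is wide, these two sets have positive distance. Their union therefore splits into finitely many consecutive blocks that belong alternately to $T_+$ and $T_-$. Choose one point strictly between any two consecutive blocks, and let $Z_n$ be the set of these points. Then
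\begin{align}\label{eq:sign}
h_n(x)\prod_{\zeta\in Z_n}(x-\zeta)\quad\text{does not change its sign on }J.
\end{align}
Let $\kappa_n$ be the counting measure of $Z_n$ divided by $N$.

Let $J'\subseteq J$ be an interval, and let $\varphi\ge0$ be continuous with compact support in $(\sup_{J'}A,\inf_{J'}B)$. If $J'$ contains $m$ points of $Z_n$, then it contains $m-1$ consecutive blocks, and so $u_n$ crosses the support of $\varphi$ at least $m-2$ times on $J'$. Lemma~\ref{lem:speed} and \eqref{eq:young} now give
\begin{align}\label{eq:count}
\limsup_n\kappa_n(J')\int\varphi\dd t
&\le\limsup_n\frac1N\int_{J'}\varphi(u_n)|u_n'|\dd x\notag\\
&\le\pi\int_{J'}\int\varphi(t)W(x,t)\dd\nu_x(t)\dd\omega(x)\,,
\end{align}
where we used that $\omega$ has the Lebesgue density $1/(\pi\sqrt{1-x^2})$ and a bounded $\mu$-density on $J$.

With one fixed $\varphi\ne0$ supported in $(\sup_JA,\inf_JB)$, we obtain $\limsup_n\kappa_n(J')\le C\omega(J')$ for all $J'$. Hence $(\kappa_n)$ is bounded, and each of its weak limit points $\kappa$ has a bounded density $\sigma$ with respect to $\omega|_J$. Apply Lebesgue's differentiation theorem to \eqref{eq:count}, at continuity points of $A$ and $B$ and for the countably many piecewise linear $\varphi$ with rational nodes and values. By uniform approximation, almost every $x\in J$ then satisfies
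\begin{align*}
\sigma(x)\int\varphi\dd t\le\pi\int\varphi(t)W(x,t)\dd\nu_x(t)
\end{align*}
for all continuous $\varphi\ge0$ with compact support in $(A(x),B(x))$. This means that $\nu_x\ge\sigma(x)\,\omega_{[A(x),B(x)]}$. As $\nu_x$ and $\omega_{[A(x),B(x)]}$ are probability measures, we have $\sigma\le1$, and the two coincide wherever $\sigma(x)=1$.

\smallskip\noindent\textit{Step 2: We have $\sigma=1$ almost everywhere.}
Suppose that the positive measure $\eta:=\omega|_J-\kappa$ is not zero, and pass to a subsequence with $\kappa_n\to\kappa$. We show that this subsequence is degenerate.

Let $\tilde\eta$ be the measure on $\{s_1,s_2\}$ with the same mass and the same barycenter as $\eta$, and let $\tilde\omega:=\omega-\eta+\tilde\eta$. For $x\in I\setminus J$, the second derivative of $t\mapsto\log|x-t|$ is at most $-1/4$ on $J$. This function therefore exceeds its chord over $J$ by at least $(t-s_1)(s_2-t)/8$. Since $\int\log|x-t|\dd\omega(t)=-\log2$ on $I$, we obtain
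\begin{align}\label{eq:potential}
\int\log|x-t|\dd\tilde\omega(t)\le-\log2-c_0\,,\qquad c_0:=\frac18\int(t-s_1)(s_2-t)\dd\eta(t)>0\,,
\end{align}
for $x\in I\setminus J$. This also holds at $s_1$ and $s_2$, where the integral is $-\infty$.

The measure $\tilde\omega-\kappa=\omega|_{I\setminus J}+\tilde\eta$ is positive, has mass $1-\kappa(J)>0$ and is concentrated on $I\setminus(s_1,s_2)$. Choose $N^--|Z_n|$ points of this set, with repetitions allowed, whose counting measures divided by $N$ converge weakly to $\tilde\omega-\kappa$. Let $\Omega_n$ be the monic polynomial of degree $N^-$ whose zeros are these points and those of $Z_n$. Clearly $\|\Omega_n\|_n\le3^N$. If $x_n\to x$, then truncating the logarithm from below shows that
\begin{align*}
\limsup_n\frac1N\log|\Omega_n(x_n)|\le\int\log|x-t|\dd\tilde\omega(t)\,.
\end{align*}
By compactness and \eqref{eq:potential}, $\sup_{I_n\setminus J}|\Omega_n|\le2^{-N}e^{-c_0N+o(N)}$. By \eqref{eq:sign}, $h_n\Omega_n$ does not change its sign on $J$. Lemma~\ref{lem:poly}(b) and (c) thus yield
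\begin{align}\label{eq:small}
\int_{I_n}|h_n\Omega_n|\dd\mu\le|\Lambda_n(\Omega_n)|+2\int_{I_n\setminus J}|h_n\Omega_n|\dd\mu\le2^{-N}e^{-c_0N+o(N)}\,.
\end{align}

Choose first $R>1$ large and then $\beta\in(0,c_0/2)$ small, such that
\begin{align*}
\log(2+6/R)+\beta\log(2R+6)\le\log2+c_0/2\,.
\end{align*}
Let $q\in\Pi_{(1+\beta)N}$ with $\|q\|_n\le1$, and write $q=q_0+\Omega_nq_1$ with $\deg q_0<N^-$. For $x\in I_n$, the value $q_1(x)$ is the divided difference of $q$ at $x$ and the zeros of $\Omega_n$. It therefore equals $q^{(N^-)}(\zeta)/N^-!$ for some $\zeta\in[-2,2]$. Cauchy's estimate on the circle of radius $R$ around $\zeta$ and \eqref{eq:bernstein} give
\begin{align*}
\|q_1\|_n\le R^{-N^-}(2R+6)^{(1+\beta)N}\le2^Ne^{c_0N/2+o(N)}\,.
\end{align*}
In particular $\|q_0\|_n\le C^N$, so that $|\Lambda_n(q_0)|\le C^N\eps_n$. With \eqref{eq:small}, we conclude that $|\Lambda_n(q)|\le e^{-c_0N/2+o(N)}$ uniformly in $q$. This implies \eqref{eq:degenerate}, contrary to our assumption.

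\smallskip\noindent\textit{Step 3: Conclusion.}
We have shown that $\kappa_n\to\omega|_J$ for every wide $J$, and that $\nu_x$ is the arcsine law on $[A(x),B(x)]$ for almost all $x\in J$. The latter therefore holds for almost all $x\in I$, since it is trivial where $A(x)=B(x)$. As $f_n=vg_n$, statement (i) and the limit in (ii) follow from \eqref{eq:young}. The uniform integrability needed for (ii) is provided by Lemma~\ref{lem:poly}(a). The inequality in (ii) holds because $t\mapsto\mathbb{E}|t+\Delta\cos\Theta|^p$ is convex and even.

For (iii), note that splitting $J$ into finitely many intervals changes the total number of traversals by $O(1)$. We may thus assume that $v$ varies so little on $J$ that $J$ is wide and $t_1':=\sup_Jt_1/v<t_2':=\inf_Jt_2/v$. Since $f_n<t_1$ on $T_-$ and $f_n>t_2$ on $T_+$, there are at least $|Z_n|=(\omega(J)+o(1))N$ traversals. Conversely, let $\varphi\ge0$ be continuous with integral $1$ and compact support in $(t_1',t_2')$. Every traversal contributes at least $1$ to $\int_J\varphi(u_n)|u_n'|\dd x$. By the second inequality in \eqref{eq:count} and the form of $\nu_x$, this integral is at most $(\omega(J)+o(1))N$.
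\end{proof}

For the last lemma we use Theorem~1 of Eremenko and Novikov (2004) in the following special case. If a bounded continuous function $E\colon\R\to\R$ is not identically zero and its distributional Fourier transform vanishes on $(-\beta,\beta)$, then its number $s(y)$ of sign changes on $[0,y]$ satisfies $\liminf_{y\to\infty}s(y)/y\ge\beta/\pi$. In particular, such a function cannot be non-negative on a half-line.

\begin{lem}\label{lem:jump}
If there is a jump $x_0\in(-1,1)$, then no subsequence is degenerate.
\end{lem}

\begin{proof}
Put $\Phi_\pm(t):=e_\pm(v(x_0)t)$. By convexity, $\Phi_x$ converges locally uniformly to $\Phi_+$ as $x\downarrow x_0$ and to $\Phi_-$ as $x\uparrow x_0$. Each of the two limits has a zero because $A$ is bounded, but they have no common zero. Suppose that \eqref{eq:degenerate} holds along a subsequence, to which we now restrict ourselves. Let $t$ be a zero of $\Phi_+$ and define the even, $2\pi$-periodic function
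\begin{align*}
E_n(\theta):=\rho_n(\theta)\,h_n(x)\,(g_n(x)-t)\,,\qquad x=\xi_n(\theta)\,.
\end{align*}

Its $j$-th Fourier coefficient is $\pi^{-1}\Lambda_n((g_n-t)Q_j)$, where $Q_j\in\Pi_{|j|}$ is given by $Q_j(\xi_n(\theta))=\cos j\theta$. For $|j|\le\beta N/2$, we have $(u_n-t)Q_j\in\Pi_{(1+\beta)N}$. By \eqref{eq:degenerate} and Lemma~\ref{lem:poly}(a) and (b), these coefficients are uniformly bounded by $e^{-\beta N+o(N)}$. Consequently, for every Schwartz function $\chi$ with spectrum in $(-\beta/2,\beta/2)$,
\begin{align}\label{eq:gap}
\sup_{\theta\in\R}\Big|\int_\R E_n(\theta-y/N)\chi(y)\dd y\Big|\to0\,.
\end{align}
On the other hand, Lemma~\ref{lem:poly}(b), \eqref{eq:Phi} and $cS\le\rho_n\le C$ give
\begin{align}\label{eq:lower}
E_n(\theta)\ge\rho_n(\theta)\big(\Phi_x(g_n(x))-\Phi_x(t)\big)\ge c|U_n(\theta)|-C\,.
\end{align}
Choose $\chi$ in \eqref{eq:gap} such that $\chi\ge0$ on $\R$ and $\chi\ge1$ on $[0,1]$. Integrating the non-negative function $E_n+C$ against it, we find that
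\begin{align}\label{eq:local}
\sup_{\theta\in\R}\int_0^1\big(|E_n|+|U_n|\big)(\theta-y/N)\dd y\le C\,.
\end{align}

We now zoom in at the jump. Let $\vartheta_n(y):=\theta_n(x_0)-y/N$. For fixed $y>0$, the point $\xi_n(\vartheta_n(y))$ tends to $x_0$ from the right, and for $y<0$ it does so from the left. By \eqref{eq:repro} and \eqref{eq:local}, the functions $U_n\circ\vartheta_n$ are uniformly bounded and uniformly Lipschitz. Also, $S\circ\vartheta_n$ converges locally uniformly to a positive constant. Along a further subsequence, we therefore have
\begin{align*}
g_n(\xi_n(\vartheta_n(y)))\to F(y)\qquad\text{locally uniformly in }y\in\R
\end{align*}
for a continuous function $F$. By \eqref{eq:local}, we may also assume that the signed measures $E_n(\vartheta_n(y))\dd y$ converge, vaguely and as tempered distributions, to a signed measure $\mathcal{E}$ whose total variation on intervals of length $1$ is uniformly bounded. By \eqref{eq:gap}, the Fourier transform of $\mathcal{E}$ vanishes on $(-\beta/2,\beta/2)$. The first inequality in \eqref{eq:lower} and $\Phi_+(t)=0$ show that
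\begin{align*}
\mathcal{E}\ge c\,\Phi_+(F(y))\dd y\ge0\qquad\text{on }(0,\infty)\,.
\end{align*}

The convolution of $\mathcal{E}$ with any non-negative smooth function of compact support is bounded and continuous, has the same spectral gap, and is non-negative on a half-line. By the theorem of Eremenko and Novikov, it vanishes. Hence $\mathcal{E}=0$, so $\Phi_+(F(y))=0$ for all $y>0$ and, by continuity, for $y=0$.

Repeating the argument along the same subsequence, with a zero of $\Phi_-$ in place of $t$ and with the negative half-line, gives $\Phi_-(F(0))=0$ for the same $F$. Thus $F(0)$ is a common zero of $\Phi_+$ and $\Phi_-$, which is a contradiction.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:arcsine}]
For the theoretical SVMs, combine Lemmas~\ref{lem:alt} and~\ref{lem:jump}.

For the empirical SVMs, apply Lemma~\ref{lem:transfer} to the two regions $I_n$ and $\X$ with the weights $\mathbf{1}_{I_n}$ and $1-\mathbf{1}_{I_n}$, using $k$ and $\lb_n$ on both. Condition \eqref{eq:transfer} holds because $M$ is bounded and the fraction of observations in $I_n$ tends to $\mu(I)>0$ almost surely. Both SVMs are continuous on $I_n$, so their difference tends to $0$ uniformly on $I_n$ in probability, and thus almost surely along a subsequence of any given subsequence. A uniformly vanishing perturbation does not affect (i) or (ii). Nor does it affect (iii), since the number of traversals is monotone in the interval $[t_1,t_2]$ and its asymptotic value does not depend on $t_1$ and $t_2$.
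\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
(a) Write $f_\lb:=f_{L,\P,\lb,k}$ and take $I_n=\X$ in Appendix~\ref{sec:aux}. Along a degenerate subsequence, Lemma~\ref{lem:poly} gives
\begin{align*}
2\lb_n\|f_{\lb_n}\|_H^2=-\Lambda_n(g_n)\le|\Lambda_n(u_n)|+C\eps_n\le e^{-\beta N+o(N)}\,.
\end{align*}
By Lemma~\ref{lem:alt}, it therefore suffices to find $\lb_n\to0$ with $\lb_n\|f_{\lb_n}\|_H^2\ge e^{-o(N(\lb_n))}$. Suppose that there is no such sequence. Then there are $\beta,\lb_0>0$ such that $\lb\|f_\lb\|_H^2\le e^{-2\beta N(\lb)}$ and $N(\cdot)$ is decreasing on $(0,\lb_0]$. By the definition of $f_\lb$, we have $\risk(f_\lb)\le\risk(f_{\lb/2})+\lb\|f_{\lb/2}\|_H^2$. Iterating this and using $\risk(f_\lb)\to\risk^*$ as $\lb\to0$, we obtain for $\lb\le\lb_0$
\begin{align*}
\risk(f_\lb)-\risk^*\le2\sum_{j\ge1}e^{-2\beta N(2^{-j}\lb)}\le2e^{-\beta N(\lb)}\sum_{j\ge1}e^{-\beta N(2^{-j}\lb_0)}\,.
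\end{align*}
The last series converges because $N(2^{-j}\lb_0)$ is of order $j/\log j$. This contradicts the hypothesis.

(b) Let $\gamma$ be the bandwidth and $s:=\|x\|_2^2$. The functions $((2/\gamma^2)^{|\nu|}/\nu!)^{1/2}x^\nu e^{-s/\gamma^2}$, $\nu\in\N_0^d$, form an orthonormal basis of $H$ (Steinwart and Christmann, 2008, Section~4.4). Orthogonal maps of $\R^d$ preserve the risk and the $H$-norm, so the SVM is radial by uniqueness. A radial homogeneous polynomial is a multiple of a power of $s$. The radial functions in $H$ therefore have the orthogonal basis $s^je^{-s/\gamma^2}$, $j\ge0$, and the multinomial theorem gives
\begin{align*}
\frac1{\alpha_j}:=\|s^je^{-s/\gamma^2}\|_H^2=\Big(\frac{\gamma^2}2\Big)^{2j}(j!)^2\sum_{|\nu|=j}\ \prod_{i=1}^d\binom{2\nu_i}{\nu_i}\,.
\end{align*}
The sum lies between $1$ and $4^j(j+1)^d$, so $\log(1/\alpha_j)\sim2j\log j$. As a function of $s$, the SVM is thus the SVM for the distribution of $(\|X\|_2^2,Y)$ and a kernel of factorial type $2$ on $[0,1]$. The density $(d/2)s^{d/2-1}$ of $\|X\|_2^2$ satisfies Assumption~\ref{ass:int}. Theorem~\ref{thm:arcsine} and Lemma~\ref{lem:dist} show that the SVM generates the arcsine law on the tube as its Young measure, and that its $p$-th powers are uniformly integrable. Averaging the integrands of (i) and (ii) over spheres gives both statements. The empirical version follows from Lemma~\ref{lem:transfer} with $m_n=1$.
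\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shrink}]
Denote the local theoretical SVMs by $f_{n,i}$. We first show that $\risk(f_{\P,n})\to\risk^*$, comparing region by region as in K\"ohler (2024, Lemma~A.2). Let $g$ be bounded and Lipschitz on $\X$. For each non-empty region, choose $x_{n,i}\in\X_{n,i}$ and put $q_{n,i}:=g(x_{n,i})k_{n,i}(\cdot,x_{n,i})$. There is a constant $C_g$ such that $\|q_{n,i}\|_{H_{n,i}}^2\le C_g$ and
\begin{align*}
|q_{n,i}(x)-g(x)|\le r_n(x):=C_g\min\{1,\delta_n(x)\}\qquad\text{for all }x\in\X_{n,i}\,.
\end{align*}
Convexity and non-negativity of $e_x$, \textbf{(W)}, the definition of $f_{n,i}$ and \textbf{(R)} yield
\begin{align*}
\risk(f_{\P,n})-\risk^*
&\le\sum_i\int_{\X_{n,i}}e_x(f_{n,i}(x))\dd\mu(x)\\
&\le\sum_i\int_{\X_{n,i}}\big(e_x(q_{n,i}(x))+C_g\lb_{n,i}\big)\dd\mu(x)\\
&\le s_{\max}\Big(\int_\X\max_\pm e_x\big(g(x)\pm r_n(x)\big)\dd\mu(x)+C_g\max_i\lb_{n,i}\Big)\,.
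\end{align*}
By \eqref{eq:growth} and dominated convergence, the right hand side tends to $s_{\max}(\risk(g)-\risk^*)$. This can be made arbitrarily small, since bounded Lipschitz functions are dense in $L_p(\mu)$.

Next, let $x$ be a continuity point of $a$ and $b$ with $a(x)<b(x)$ and $\delta_n(x)\to0$, and let $t\in(a(x),b(x))$. For large $n$ and every region $\X_{n,i}$ containing $x$, the function $t\,k_{n,i}(\cdot,x)$ lies in the tube on all of $\X_{n,i}$. It therefore minimizes the local risk, so the norm of $f_{n,i}$ cannot exceed its norm. Hence
\begin{align*}
|f_{n,i}(x)|\le\sqrt{k_{n,i}(x,x)}\,\|t\,k_{n,i}(\cdot,x)\|_{H_{n,i}}=|t|\,k_{n,i}(x,x)\le|t|\,(1+\delta_n(x))\,.
\end{align*}
Using \textbf{(W)} and letting $t\to f^\circ(x)$, we obtain $\limsup_n|f_{\P,n}(x)|\le|f^\circ(x)|$ for $\mu$-almost all $x\in\{a<b\}$.

By Lemma~\ref{lem:dist}, every subsequence has a further subsequence along which $\dist(f_{\P,n},[a,b])\to0$ almost surely. The only point of $[a(x),b(x)]$ with absolute value at most $|f^\circ(x)|$ is $f^\circ(x)$. Along this subsequence, $f_{\P,n}\to f^\circ$ therefore holds almost surely on $\{a<b\}$, and it clearly does so on $\{a=b\}$. The uniform integrability from Lemma~\ref{lem:dist} gives $f_{\P,n}\to f^\circ$ in $L_p(\mu)$. The assertion on $f_{\D,n}$ follows from Lemma~\ref{lem:transfer}.
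\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Conditions \textbf{(R)} and \textbf{(K)} hold, with $s_{\max}=2$, and the first condition in \eqref{eq:transfer} holds whenever $M$ is bounded. If (b) is true, then $\delta_n\to0$ uniformly, and (a) follows from Theorem~\ref{thm:shrink}.

If (b) is false, then along a subsequence there are regions $I_n$ whose endpoints converge to those of a non-degenerate interval $I$. Choose an interior point $x_0$ of $I$, and let $2\Delta>0$ be the length of the interval of minimizers for $\mathrm{Q}$. Let
\begin{align*}
Y:=3\Delta\cdot\mathbf{1}_{\{X>x_0\}}+\xi\,,
\end{align*}
where $X\sim\mu$ and $\xi\sim\mathrm{Q}$ are independent. Then $M$ is bounded, the tube is regular, and $x_0$ is a jump. In the interior of $I_n$, the function $f_{\P,n}$ coincides with the local SVM on $I_n$. Since $\mu(I\setminus I_n)\to0$, Theorem~\ref{thm:arcsine}(ii) gives
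\begin{align*}
\limsup_{n\to\infty}\|f_{\P,n}-f\|_{L_p(\mu)}^p\ge\mathbb{E}|\cos\Theta|^p\cdot\Delta^p\mu(I)>0
\end{align*}
for every $f\in L_p(\mu)$. By Lemma~\ref{lem:transfer}, (a) is false.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Blatt, H.-P., Grothmann, R., and Kovacheva, R.~K. (2006). Sign changes in rational $L^1_w$-approximation. \textit{Ukrainian Mathematical Journal}, 58.
\item Borwein, P. and Erd\'elyi, T. (1995). \textit{Polynomials and Polynomial Inequalities}. Springer.
\item Duffin, R.~J. and Schaeffer, A.~C. (1937). Some inequalities concerning functions of exponential type. \textit{Bulletin of the American Mathematical Society}, 43:554--556.
\item Dumpert, F. and Christmann, A. (2018). Universal consistency and robustness of localized support vector machines. \textit{Neurocomputing}, 315:96--106.
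\item Eremenko, A. and Novikov, D. (2004). Oscillation of Fourier integrals with a spectral gap. \textit{Journal de Math\'ematiques Pures et Appliqu\'ees}, 83:313--365. Numbering as in arXiv:math/0301060.
\item Hable, R. (2013). Universal consistency of localized versions of regularized kernel methods. \textit{Journal of Machine Learning Research}, 14:153--186.
\item Kadec, M.~I. (1960). On the distribution of points of maximum deviation in the approximation of continuous functions by polynomials. \textit{Uspekhi Matematicheskikh Nauk}, 15(1):199--202.
\item K\"ohler, H. (2023). On the connection between $L_p$ and risk consistency and its implications on regularized kernel methods. arXiv:2303.15210.
\item K\"ohler, H. (2024). Lp- and risk consistency of localized SVMs. \textit{Neurocomputing}, 598:128060. Numbering as in arXiv:2305.09385.
\item Kro\'o, A. and Swetits, J.~J. (1992). On density of interpolation points, a Kadec-type theorem, and Saff's principle of contamination in $L_p$-approximation. \textit{Constructive Approximation}, 8:87--103.
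\item K\"uhn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. \textit{Journal of Complexity}, 27:489--499.
\item Lorentz, G.~G. (1984). Distribution of alternation points in uniform polynomial approximation. \textit{Proceedings of the American Mathematical Society}, 92:401--403.
\item Meister, M. and Steinwart, I. (2016). Optimal learning rates for localized SVMs. \textit{Journal of Machine Learning Research}, 17(194):1--44.
\item Pedregal, P. (1997). \textit{Parametrized Measures and Variational Principles}. Birkh\"auser.
\item Saff, E.~B. (1988). A principle of contamination in best polynomial approximation. In \textit{Approximation and Optimization}, Lecture Notes in Mathematics 1354, pages 79--97. Springer.
\item Steinwart, I. and Christmann, A. (2008). \textit{Support Vector Machines}. Springer.
\item Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. \textit{Bernoulli}, 17:211--225.
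\end{list}

\end{document}
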